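\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\e{\varepsilon}\def\t{\theta}\def\ii{\mathrm i}
\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mQ{\mathbb Q}\def\mR{\mathbb R}
\def\mI{\mathbb I}\def\mJ{\mathbb J}\def\mT{\mathbb T}
\def\cY{\mathcal Y}\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cN{\mathcal N}
\def\fp{\mathfrak p}\def\sn{\mathsf n}\def\sa{\mathsf a}\def\sv{\mathsf v}
\def\sy{\mathsf y}\def\sm{\mathsf m}\def\sN{\mathsf N}
\def\TV{\mathrm{TV}}\def\BL{\mathrm{BL}}\def\Cov{\operatorname{Cov}}
\allowdisplaybreaks

\title[Effective filtering on the fast time scale]{Effective Filtering for
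L\'evy-driven Multiscale Systems Observed on the Fast Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification (2020):} 60G35; 60G51, 60H10, 62F15, 70K70.}
\thanks{{\it Keywords:} Multiscale systems; L\'evy processes; random critical
manifolds; nonlinear filtering; Bernstein--von Mises theorem.}

\begin{document}

\begin{abstract}
We study the optimal filter of a slow-fast system with additive L\'evy noises, a
contracting fast equation and bounded smooth nonlinearities, when the sensor has
strength $\e^{-1/2}$ and so resolves the fast motion. Assume that the slow state is
identifiable from the system for $\e=0$, with invertible Fisher information, and that
the slow noise has a small-time scaling limit $S$. First, we prove a Bernstein--von Mises
theorem for the moving slow state. Its filter, centred at the true state and rescaled, is
asymptotically distributed as the stationary filter of $S$ in white noise, with the Fisher
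information as signal-to-noise matrix. For locally $\beta$-stable noise, $0<\beta<2$, the
scale is $\e^{1/(2+\beta)}$ and the limiting error has a tail of order $x^{-2-\beta}\log x$.
Second, we approximate the filter on its own scale, to any accuracy, by a recursion in the
slow space driven by the scores of the system for $\e=0$. Finally, for a known initial
state and no slow noise, we obtain a Kalman--Bucy limit on the scale $\sqrt\e$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\Omega,\mathscr F,\mQ)$ carry an $n$-dimensional symmetric $\alpha$-stable process
$L^\alpha$ with $1<\alpha<2$, an $m$-dimensional L\'evy process $L$ and an $l$-dimensional
Brownian motion $W$, all independent. We study the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot u^\e&=\tfrac1\e Au^\e+\tfrac1\e U(u^\e,v^\e)+\sigma_1\e^{-1/\alpha}\dot L^\alpha,\\
\dot v^\e&=Bv^\e+V(u^\e,v^\e)+\dot L,
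\end{aligned}\right.
\end{equation}
observed through
\begin{equation}\label{obs}
w^\e_t=\frac1{\sqrt\e}\int_0^tH(u^\e_q,v^\e_q)\,dq+W_t .
\end{equation}
The filter $\Pi^\e_t$ is the conditional law of $(u^\e_t,v^\e_t)$ given $(w^\e_q)_{q\le t}$,
and $\Pi^{\e,v}_t$ is its slow marginal.

Without the factor $\e^{-1/2}$ in \eqref{obs}, two methods of reducing the filter are
available. One averages out the fast variable. See Park, Sowers and Namachchivaya
\cite{Park}, Imkeller et al.\ \cite{Imk}, Beeson, Namachchivaya and Perkowski
\cite{BNP1,BNP2} and, for observations in blocks, Zhang and Zhou \cite{ZZ}. The other
restricts the system to a random invariant manifold of the kind built by Schmalfu{\ss} and
Schneider \cite{Sch}. It is due to Qiao, Zhang and Duan \cite{QZD,ZQD}, and Qiao \cite{Q}
carried it over to slow noises that need not be stable. In these works the data of one fast
relaxation time carry a vanishing amount of information.

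In \cite[Section 5]{Q}, Qiao passes to the fast time $t/\e$ and puts $\e=0$. The slow
variable is then frozen, and the fast one is attracted to a random graph, which we call the
critical manifold. No filtering theorem is obtained for this reduction
(\cite[Remark 5.3]{Q}). A sensor of unit strength in the fast time is exactly \eqref{obs},
so this is the scaling in which the frozen system has a nontrivial filter. Averaging the
sensor is no longer legitimate here, since the fluctuations of the fast variable reveal the
slow one even if the average of $H$ is zero (Example \ref{ex}). We determine how
accurately they reveal it, what the filter looks like on that scale, and how to compute it
from the frozen system.

Throughout, the fast equation is contracting and $U,V,H$ are bounded with two bounded
derivatives. Let $I(y)$ be the Fisher information per unit of fast time that the
observations of the frozen system contain about the frozen value $y$. For the first two
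results we assume that these observations identify $y$, that $I(y)$ is invertible, and that
$L$ has a small-time limit $S$ with spatial scale $r_\e$ (Definition \ref{scal}). For
instance, $r_\e=\e^{1/4}$ if $L$ has a Brownian part, and $r_\e=\e^{1/(2+\beta)}$ if it has
none and its small jumps are $\beta$-stable.

First, the image of $\Pi^{\e,v}_t$ under $z\mapsto(z-v^\e_t)/r_\e$ is asymptotically
distributed as the centred stationary filter of the model
$$
X=X_0+S,\qquad d\sm=IX\,d\t+I^{1/2}d\mathsf B,\qquad I=I(v^\e_t),
$$
where $\mathsf B$ is a Brownian motion (Theorem \ref{main}(i)). So the fast dynamics and
the sensor enter the local limit through one matrix. Unless $S$ is deterministic, no
estimator has an error of smaller order than $r_\e$. Second, an $m$-dimensional recursion
driven by the scores of the frozen system approximates $\Pi^{\e,v}_t$ on the scale $r_\e$,
and the frozen filter supplies the fast marginal (Theorem \ref{main}(ii)). Both results are
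uniform in $t\ge t_0>0$ when $B$ is stable and $L$ is integrable. Third, for $L=0$, the case
of \cite[Section 5]{Q}, and a known initial state, the slow filter is asymptotically Gaussian
on the scale $\sqrt\e$ and we find its Riccati equation (Theorem \ref{zero}).

Two other lines of work are close to ours. For a constant parameter in a hidden Markov
model, local asymptotic normality and the Bernstein--von Mises theorem are known under
various conditions \cite{BR,GS}; see \cite{Cheng} for a recent result and \cite{Kut} for
adaptive filtering in a linear model. For a moving signal with no hidden fast variable,
filters with very informative data were studied by Picard \cite{Pic}, Khasminskii and
Zeitouni \cite{KZ}, and Nelson and Foster \cite{NF}. Driving a filter by a score is familiar
from \cite{NF} and its successors, such as \cite{LP}. We know of no earlier limit theorem
for the exact filter in which the parameter of a nonlinear hidden system itself moves
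randomly on the scale of the statistical error, even for Brownian $L$.

A few words on the proof. The fast noise may be of pure jump type or degenerate, so
different slow states can give mutually singular laws of the fast path. We therefore write
the fast variable through the critical manifold as a function of its noise. The slow state
then appears only in the drift of the observation. The main step is a central limit theorem
conditional on all the observations. We derive it by exchanging pieces of noise between two
conditionally independent copies, which needs no transition densities. Arguments with two
copies were used for filter stability in \cite{KV,DFMP}. Our passage from the complete
likelihood to the filter follows ideas of Le Cam and Yang \cite{LY} and Goggin \cite{Gog}.
Forgetting in the limit model combines an entropy bound, in the spirit of \cite{COC}, with
van Handel's observability argument \cite{vH}.

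Section \ref{pre} collects notation. Section \ref{red} studies the frozen system and the
filter on one time window. The main theorem is in Section \ref{fil}, the case $L=0$ is in
Section \ref{noL}, and Section \ref{con} concludes. The letters $C,c$ denote positive
constants that may differ between occurrences.

\section{Preliminaries}\label{pre}

\subsection{Conditional distributions}
Let $\BL$ be the set of real functions bounded by $1$ with Lipschitz constant at most $1$.
Put $d(\mu,\nu)=\sup_{\phi\in\BL}|\mu(\phi)-\nu(\phi)|$ and
$\|\mu\|_{\TV}=\sup_{|\phi|\le1}|\mu(\phi)|$. We write $\cN$ for the standard normal law on
$\mR^m$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Rightarrow$ for
convergence in law. Three elementary facts will be used.

If $\pi',\pi''$ are random probability measures, $\pi''$ is $\cG$-measurable and
$\pi=\mE[\pi'|\cG]$, then convexity gives
\begin{equation}\label{proj}
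\mE\,d(\pi,\pi'')\le\mE\,d(\pi',\pi'').
\end{equation}
For equivalent probabilities $\mP,\tilde\mP$ and a random vector $X$,
\begin{equation}\label{comp}
\mE\|\mP(X\in\cdot\,|\cG)-\tilde\mP(X\in\cdot\,|\cG)\|_{\TV}\le2\|\mP-\tilde\mP\|_{\TV}.
\end{equation}
To see this, compare both with the measure that agrees with $\mP$ on $\cG$ and has the
conditional law of $\tilde\mP$. Finally, let $\mP,\tilde\mP$ be the joint laws of a signal
and an observation with drift $h$, respectively $\tilde h$. If the drifts are functionals of
the signal and the noise is an independent standard Brownian motion, Pinsker's inequality
gives
\begin{equation}\label{pins}
\|\mP-\tilde\mP\|_{\TV}\le\mE\Big[2\wedge\Big(\int|h_s-\tilde h_s|^2ds\Big)^{1/2}\Big].
\end{equation}

\subsection{L\'evy processes in small time}
A fast time $\tau$ suffices to estimate a frozen state with accuracy $\tau^{-1/2}$. The next
definition balances this against the displacement of $L$ in the same time.

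\begin{definition}\label{scal}
A \emph{scaling} of $L$ consists of numbers $r=r_\e>0$, vectors $c_\e$ and a L\'evy process
$S$ such that, with $\tau=r^{-2}$, we have $r\to0$, $\e\tau\to0$ and $S^\e_1\Rightarrow S_1$,
where
$$
S^\e_\t=r^{-1}(L_{\e\tau\t}-\e\tau\t\,c_\e).
$$
Here $\e$ is allowed to tend to $0$ along a sequence.
\end{definition}

Then $S^\e\Rightarrow S$ in the Skorokhod space \cite[Corollary VII.3.6]{JS}. Also
$\e\tau c_\e=L_{\e\tau}-rS^\e_1\to0$. The L\'evy--Khintchine formula gives two basic cases.
\begin{itemize}
\item If $L$ has Gaussian covariance $Q\ne0$ and arbitrary jumps, take $r=\e^{1/4}$ and
$c_\e=0$. Then $S$ is a Brownian motion with covariance $Q$.
\item If $Q=0$ and the L\'evy measure of $L$ agrees near $0$ with the nonzero L\'evy measure
of a $\beta$-stable process $S$, $0<\beta<2$, take $r=\e^{1/(2+\beta)}$ and choose $c_\e$ to
match the drifts. We call such an $L$ \emph{locally $\beta$-stable}.
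\end{itemize}

\section{The reduced system on the critical manifold}\label{red}

\subsection{The critical manifold}
In the fast time $s=t/\e$, the model \eqref{sys}--\eqref{obs} becomes
\begin{equation}\label{fast}
\left\{\begin{aligned}
du_s&=(Au_s+U(u_s,v_s))\,ds+dZ_s,\\
dv_s&=\e b(u_s,v_s)\,ds+dL_{\e s},\qquad b(u,v):=Bv+V(u,v),\\
dY_s&=H(u_s,v_s)\,ds+dW_s,
\end{aligned}\right.
\end{equation}
where $Y_s=\e^{-1/2}w^\e_{\e s}$, $Z$ has the law of $\sigma_1L^\alpha$, and $W$ is again a
standard Brownian motion. From now on we work with \eqref{fast}, allow a general $Z$, and put
$(u^\e_t,v^\e_t)=(u_{t/\e},v_{t/\e})$. Our standing hypotheses are:
\begin{itemize}
\item[($\mathbf H_1$)] $\langle Ax,x\rangle\le-\gamma_1|x|^2$ for all $x$, and
$\gamma:=\gamma_1-\sup\|\partial_uU\|>0$.
\item[($\mathbf H_2$)] $U,V,H$ are $C^2$ and bounded, with bounded first and second derivatives.
\item[($\mathbf H_3$)] $Z$ and $L$ are L\'evy processes and $\mE|Z_1|<\infty$. The law of
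$(u_0,v_0)$ does not depend on $\e$, and $(u_0,v_0)$, $Z$, $L$, $W$ are independent.
\end{itemize}

By ($\mathbf H_1$), two solutions of the fast equation with the same $Z$ and with slow paths
$v,v'$ satisfy, pathwise,
\begin{equation}\label{contr}
|u_s-u'_s|\le e^{-\gamma(s-a)}|u_a-u'_a|+C\int_a^se^{-\gamma(s-q)}|v_q-v'_q|\,dq .
\end{equation}
Extend $Z$ to negative times with independent increments. Let $F^a_s(y)$ solve the fast
equation with $v\equiv y$ and $F^a_a(y)=0$. Since
$$
|F^a_s(y)|\le\Big|\int_a^se^{A(s-q)}dZ_q\Big|+\frac{\sup|U|}{\gamma_1},
$$
we have $\mE\sup_y|F^a_s(y)|\le C$. By \eqref{contr}, $F_s(y)=\lim_{a\to-\infty}F^a_s(y)$
exists and is the stationary solution. Its graph is the critical manifold, denoted by
$\check{\mathcal M}^0(\theta_s\omega)$ in \cite{Q}. The variational equations contract at
rate $\gamma$, so the first two $y$-derivatives of $F^a_s$ and $F_s$ are bounded by a
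deterministic constant. Set
\begin{gather*}
h_s(y)=H(F_s(y),y),\qquad g_s(y)=\partial_yh_s(y),\qquad \sv_s(y)=V(F_s(y),y),\\
\bar V(y)=\mE\sv_0(y),\qquad \bar b(y)=By+\bar V(y).
\end{gather*}
Let $\sa$ be any of $h,g,g^\top g,\sv,\partial_y\sv$, and let $\sa^a$ be formed in the same way
from $F^a$. These fields are bounded and uniformly Lipschitz in $y$. From \eqref{contr} and
the variational equation,
\begin{equation}\label{mem}
\sup_y\mE|\sa_s(y)-\sa^a_s(y)|\le Ce^{-\gamma(s-a)/2}.
\end{equation}
For deterministic Borel functions $\sy_s$ and $f_s$, and $p\ge2$, it follows that
\begin{equation}\label{mom}
\Big\|\int f_s\big(\sa_s(\sy_s)-\mE\sa_s(\sy_s)\big)ds\Big\|_p\le C_p\|f\|_{L^2}.
\end{equation}
Indeed, expand the integral over each unit interval into martingale differences for the
filtration of $Z$ at integer times. By \eqref{mem} the term of lag $j$ gains a factor
$e^{-\gamma j/(2p)}$. Apply Burkholder's inequality for each lag and sum over the lags.

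The \emph{frozen system} at $y$ has state $F_s(y)$ and observation $dY=h_s(y)ds+dW$. Let $P_y$
be the law of $(Y_s)_{s\ge0}$. For a time set $E$ define the $\mR^{2m}$-valued variable
$$
\Gamma(y;E)=\Big(\int_Eg_s(y)^\top dW_s,\ \int_E(\sv_s(y)-\bar V(y))\,ds\Big).
$$
Integrals against $\Gamma(\sy_s;ds)$ also obey the bound \eqref{mom}. By \eqref{mem},
$\ell^{-1}\Cov\Gamma(y;[0,\ell])$ converges uniformly, as $\ell\to\infty$, to the continuous
matrix $\mJ(y)=\operatorname{diag}(J(y),\Sigma(y))$, where
$$
J=\mE[g_0^\top g_0],\qquad \Sigma=\int_{\mR}\Cov(\sv_0,\sv_s)\,ds .
$$
Given $Y=(Y_s)_{s\le\ell}$ in the frozen system, let $\varpi_\ell(y,Y)$ be the conditional law
of $F_\ell(y)$, and put
$$
\psi_\ell(y,Y)=\mE[\Gamma(y;[0,\ell])\,|\,Y],\qquad \mI_\ell(y)=\ell^{-1}\Cov\psi_\ell(y,Y).
$$
The density $p_y$ of $Y$ with respect to Wiener measure is the average over $Z$ of
$\exp(\int_0^\ell h\cdot dY-\frac12\int_0^\ell|h|^2ds)$. This exponential is $C^1$ in $y$ in
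every $L^p$, and $1/p_y$ is bounded in every $L^p$. By Bayes' formula, $\mI_\ell$ is therefore
continuous, and the first $m$ coordinates of $\psi_\ell$ form the score $\partial_y\log p_y$.
We use jointly measurable versions of $\psi_\ell$ and $\varpi_\ell$.

\subsection{Conditional independence of blocks}\label{blocks}
Let $\ell$ be large and let $\sn$ be an integer with $2\le\sn\le\ell^4$. Consider the blocks
$\Delta_i=[i\ell,(i+1)\ell)$, $0\le i<\sn$, and deterministic points $y_i$. In the
\emph{block model} $\mP$ we have $dY=h^0_sds+dW$. Here $h^0_s=h_s(y_i)$ on $\Delta_i$ for
$i\ge1$, and on $\Delta_0$ the drift is any bounded process adapted to $Z$. Put
$$
\cY=\sigma(Y_s:s\le\sn\ell),\qquad Y^i=(Y_{i\ell+s}-Y_{i\ell})_{s\le\ell},\qquad
F_*=F_{\sn\ell}(y_{\sn-1}).
$$
Let $k=\lfloor\ell^{1/4}\rfloor$ and divide each block into $k^3$ equal cells. The cells
numbered $3k,\dots,k^3-3k$ form its core $\Delta^\circ_i$, and the rest has length at most
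$C\ell^{1/2}$. For $i\ge1$ put
$$
G_i=\Gamma(y_i;\Delta_i),\quad G^\circ_i=\Gamma(y_i;\Delta^\circ_i),\quad
\hat G_i=\mE[G_i|Y^i]=\psi_\ell(y_i,Y^i),\quad \hat G^\circ_i=\mE[G^\circ_i|Y^i].
$$
Block indices below run over $1,\dots,\sn-1$. A quantity is \emph{negligible} if it is
$O(\ell^{-p})$ for every $p$, uniformly in all the choices above.

\begin{lemma}\label{loc}
Assume {\rm($\mathbf H_1$)--($\mathbf H_3$)}. Let $|\lambda_i|\le1$,
$\chi_i=e^{\ii\lambda_i\cdot G^\circ_i}$ and $\varphi\in\BL$. The following are negligible:
\begin{itemize}
\item[(a)] $\mE\prod\chi_i-\prod\mE\chi_i$; the norm $\|\mE[G^\circ_i|Y^j]\|_2$ for $j\ne i$;
and, for $|i-j|\ge2$, the covariance of functions of $Y^i$ and of $Y^j$ whose $L^4$ norms are
$O(\ell)$;
\item[(b)] $\|\mE[G^\circ_i|\cY]-\hat G^\circ_i\|_2$;
\item[(c)] $\big\|\mE[\varphi(F_*)\prod\chi_i\,|\,\cY]
-\mE[\varphi(F_*)|Y^{\sn-1}]\prod\mE[\chi_i|Y^i]\big\|_1$.
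\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: finite memory.} For $s$ in a cell of $\Delta_i$, $i\ge1$, put
$\tilde\sa_s=\sa^a_s(y_i)$, where $a$ is the left end of the preceding cell. On $\Delta_0$ put
$\tilde h=h^0$. Let $\tilde\mP$ be the equivalent law under which $\tilde W=Y-\int\tilde h\,ds$
is a Brownian motion independent of $Z$. Define $\tilde G_i$ like $G^\circ_i$, from
$\tilde g,\tilde\sv,\tilde W$, and truncate its coordinates at $\pm\ell$. Let
$\tilde F_*=F^a_{\sn\ell}(y_{\sn-1})$, with $a$ the left end of the last cell.

Cells have length at least $\ell^{1/4}$. So by \eqref{pins} and \eqref{contr}--\eqref{mom},
$$
\|\mP-\tilde\mP\|_{\TV},\qquad\|G^\circ_i-\tilde G_i\|_2,\qquad\|F_*-\tilde F_*\|_1
$$
are negligible. Under $\tilde\mP$ the $\tilde G_i$ are independent, $\tilde G_i$ is independent
of $Y^j$ for $j\ne i$, and $Y^i,Y^j$ are independent for $|i-j|\ge2$. With \eqref{comp} and
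truncation this proves (a). By \eqref{comp} it also suffices to prove (b) and (c) for
$\tilde\mP,\tilde G_i,\tilde F_*$. We work under $\tilde\mP$ from here on.

\emph{Step 2: the conditional law of the noise.} Fix $i$. Let $z_j$, $j\in\mathbb Z$, be the
increment process of $Z$ on the $j$th cell, numbered so that $1,\dots,k^3$ make up $\Delta_i$.
Let $\cE_i$ be generated by the $z_j$ with $j\le0$ or $j\ge k^3$ and by the increments of
$\tilde W$ outside $\Delta_i$. We claim that if $|f_1|\le1$ and $f_1$ depends only on $Y^i$ and
on $z_{3k-1},\dots,z_{k^3-3k}$, then
\begin{equation}\label{claim}
\big\|\tilde\mE[f_1|Y^i,\cE_i]-\tilde\mE[f_1|Y^i]\big\|_1\le Ce^{-ck}.
\end{equation}

Let $x_j$, a function of $z_j$, be the value at the right end of cell $j$ of the frozen
solution started from $0$ at its left end. Let $u^x$ be the frozen solution on cell $j$ started
from $x$, and put
$$
\Phi_j(x,z_j)=\int_{\text{cell }j}H(u^x_s,y_i)\cdot dY_s
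-\frac12\int_{\text{cell }j}|H(u^x_s,y_i)|^2ds .
$$
Given $Y^i$, the law of $(z_j)$ has density proportional to
$\exp\sum_{j=1}^{k^3}\Phi_j(x_{j-1},z_j)$ with respect to its product prior. The increments of
$\tilde W$ outside $\Delta_i$ stay independent of it. Writing
$\delta^x_s=H(u^x_s,y_i)-\tilde h_s$, we have
$$
\Phi_j(x,z_j)-\Phi_j(x_{j-1},z_j)=\int\delta^x\cdot d\tilde W-\frac12\int|\delta^x|^2ds,
\qquad \int|\delta^x-\delta^{x'}|^2ds\le C|x-x'|^2,
$$
where by \eqref{contr} the constant does not depend on the length of the cell. Kolmogorov's
criterion, applied conditionally on $Z$, gives a version of $\Phi_j$ continuous in $x$. On
$\{|x_{j-1}|\le R\}$ its oscillation over $|x|\le R$ has conditional mean at most $C_R$.

Call cell $j$ good if $|x_{j-1}|\le R$ and this oscillation is at most $R'$. Since
$\tilde\mE|x_{j-1}|\le C$, we can fix $R$ and then $R'$ so that each cell is good with
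probability at least $0.95$. Call $p\in\{1,\dots,k\}$ good if the cells $2p$ and $k^3-2p$ are
good. These $k$ events are independent. By Hoeffding's inequality at least $3k/4$ of them occur,
except with probability $e^{-ck}$.

\emph{Step 3: exchanging two copies.} Take two copies of the hidden variables, conditionally
independent given $Y^i$, and mark the second by a prime. Let $w$ be their joint conditional
density with respect to the product prior. Let $\sigma_p$ exchange $z_j$ and $z'_j$ for
$2p\le j<k^3-2p$. These involutions commute and preserve the prior. The ratio
$\rho_p=(w\circ\sigma_p)/w$ is given by
\begin{multline*}
\log\rho_p=\sum_{j\in\{2p,\,k^3-2p\}}\big[\Phi_j(x'_{j-1},z_j)-\Phi_j(x_{j-1},z_j)\\
+\Phi_j(x_{j-1},z'_j)-\Phi_j(x'_{j-1},z'_j)\big].
\end{multline*}
For $q\ne p$, $\sigma_q$ exchanges either all or none of the variables in this formula. Hence
$\rho_p\circ\sigma_q=\rho_p$, while $\rho_p\circ\sigma_p=1/\rho_p$.

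We may take $f_1$ real. Let $f_2$ be the sign of the difference in \eqref{claim}. Then the left
side of \eqref{claim} equals $\tilde\mE\Cov(f_1,f_2|Y^i)$. Every $\sigma_p$ exchanges $f_1$ with
$f'_1$ and fixes $f_2,f'_2$. It therefore reverses the sign of $D=\frac12(f_1-f'_1)(f_2-f'_2)$.
Averaging over the $2^k$ products of the $\sigma_p$ gives
$$
|\Cov(f_1,f_2|Y^i)|=\Big|\int Dw\Big|=\Big|\int Dw\prod_p\frac{1-\rho_p}2\Big|
\le2\int w\prod_p\Big|\frac{1-\rho_p}{1+\rho_p}\Big| .
$$
In the last step we used that the final product is invariant under all $\sigma_p$, and that
$w\prod_p\frac{1+\rho_p}2$ is the average of $w$. Each copy, together with $Y^i$, has law
$\tilde\mP$. So, except with probability $2e^{-ck}$, at least $k/2$ indices are good for both
copies. For these $|\log\rho_p|\le4R'$, and the product is at most $(\tanh2R')^{k/2}$. This proves
\eqref{claim}.

\emph{Step 4.} The variables $\tilde F_*$ and $Y^j,\tilde G_j$ for $j\ne i$, and also $Y^0$, are
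$\cE_i$-measurable. So \eqref{claim} gives (b). It also lets us replace the factors in (c) by their
conditional expectations, one at a time. It remains to replace $\tilde\mE[\varphi(\tilde F_*)|\cY]$
by $\tilde\mE[\varphi(\tilde F_*)|Y^{\sn-1}]$. For this repeat Steps 2 and 3 in the last block with
$f_1=\varphi(\tilde F_*)$. Now $\cE_i$ is generated by the noises before that block, and $\sigma_p$
exchanges all $z_j$ with $j\ge2p$.
\end{proof}

By \eqref{mom} and Lemma \ref{loc}(a), for $|\lambda_i|\le1$,
\begin{equation}\label{core}
\Big\|\sum\lambda_i\cdot(G_i-G^\circ_i)\Big\|_2
+\Big\|\sum\lambda_i\cdot(\hat G_i-\hat G^\circ_i)\Big\|_2\le C\sn^{1/2}\ell^{1/4}.
\end{equation}

\begin{lemma}\label{fisher}
Under {\rm($\mathbf H_1$)--($\mathbf H_3$)}, $\mI_\ell$ converges uniformly on $\mR^m$ to a
continuous matrix
$$
\mI=\begin{pmatrix}I&\Theta^\top\\ \Theta&\hat\Sigma\end{pmatrix},\qquad 0\le\mI\le\mJ .
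$$
\end{lemma}

\begin{proof}
The frozen system is a block model with $y_i\equiv y$. By \eqref{core} and Lemma \ref{loc}(b),
$$
\Big\|\psi_{\sn\ell}-\sum\hat G^\circ_i\Big\|_2\le C(\ell^{1/2}+\sn^{1/2}\ell^{1/4}).
$$
For $i\ne j$, part (b) shows that $\mE[\hat G^\circ_i\hat G_j^{\circ\top}]$ differs negligibly from
$\mE[G^\circ_i\hat G_j^{\circ\top}]$, and this is negligible by (a). Hence
$|\mI_{\sn\ell}-\mI_\ell|\le C(\sn^{-1/2}+\ell^{-1/4})$.

For $T\le T'$ and a unit vector $e$, Jensen's inequality gives
$\|e\cdot\psi_T\|_2\le\|e\cdot\psi_{T'}\|_2+C(T'-T)^{1/2}$. Placing $T$ between consecutive
multiples of $\ell$, we get $|\mI_T-\mI_\ell|\le C\ell^{-1/4}$ for $\ell^2\le T\le\ell^4$. Apply this
with $\ell,\ell^2,\ell^4,\dots$ in place of $\ell$ and sum. The bound then holds for all
$T\ge\ell^2$, which proves uniform convergence. The inequality $\mI\le\mJ$ is Jensen's.
\end{proof}

The block $I(y)$ is the Fisher information of the frozen system per unit time.

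\subsection{The filter on one window}\label{win}
We treat two cases together. In the case $\kappa=0$, $(r,c_\e,S)$ is a scaling of $L$. In the case
$\kappa=1$, we have $L=0$, $S=0$, $c_\e=0$ and $r=\sqrt\e$. In both, $\tau=r^{-2}$ and
$\e\tau\to\kappa$.

Fix $K>0$ and put $\sn=\lceil\tau^{3/4}\rceil$ and $\ell=K\tau/\sn\sim K\tau^{1/4}$. Given
$\hat v\in\mR^m$, let
\begin{equation}\label{ref}
\dot{\bar v}_s=\e(\bar b(\bar v_s)+c_\e),\qquad\bar v_0=\hat v,\qquad y_i=\bar v_{i\ell}.
\end{equation}
From the observation $Y$ of \eqref{fast} on $[0,K\tau]$ form the statistics
\begin{equation}\label{stat}
\hat\Gamma^\e_\t=(\hat M^\e_\t,\hat N^\e_\t)=r\sum_{i\ge1,\ (i+1)\ell\le\t\tau}\psi_\ell(y_i,Y^i),
\qquad\varpi^\e=\varpi_\ell(y_{\sn-1},Y^{\sn-1}).
\end{equation}
Put $\xi_\t=(v_{\t\tau}-\bar v_{\t\tau})/r$, and let $\pi^\e$ be the conditional law of $\xi_K$ given
$\cY=\sigma(Y_s:s\le K\tau)$.

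The limit model depends on $x,y\in\mR^m$. Let $y(\t)$ solve $y'=\kappa\bar b(y)$ with $y(0)=y$, and
evaluate all coefficients at $y(\t)$. Under $\mathbf P^0$ let $S,\hat\Gamma,\check\Gamma$ be
independent. Here $\hat\Gamma=(\hat M,\hat N)$ and $\check\Gamma=(\check M,\check N)$ are continuous
centred Gaussian martingales with covariance rates $\mI$ and $\mJ-\mI$. Put
$(M,N)=\hat\Gamma+\check\Gamma$ and
\begin{gather}
X_\t=x+S_\t+\kappa N_\t+\kappa\int_0^\t\nabla\bar b\,X\,d\t',\label{X}\\
\Lambda=\exp\Big(\int_0^KX\cdot dM-\frac12\int_0^KX^\top JX\,d\t\Big).\notag
\end{gather}
As $M$ is independent of $(N,S)$, $\Lambda$ has mean one. Let $d\mathbf P=\Lambda\,d\mathbf P^0$, and
let $\pi$ be the $\mathbf P$-conditional law of $X_K$ given $(\hat\Gamma_\t)_{\t\le K}$.

\begin{theorem}\label{window}
Assume {\rm($\mathbf H_1$)--($\mathbf H_3$)}, except that $u_0,v_0$ and $\hat v$ are deterministic and
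may depend on $\e$. Suppose that $u_0$ is bounded, $\hat v\to y$ and $(v_0-\hat v)/r\to x$. Then
$$
(\pi^\e,\xi_K,\hat\Gamma^\e)\ \text{under }\mQ\quad\Rightarrow\quad
(\pi,X_K,\hat\Gamma)\ \text{under }\mathbf P,
$$
where $\hat\Gamma^\e$ is taken at finitely many times. Moreover, for $\varphi,\phi\in\BL$,
\begin{equation}\label{prod}
\mE\big|\mE[\varphi(u_{K\tau})\phi(\xi_K)|\cY]-\varpi^\e(\varphi)\pi^\e(\phi)\big|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\sy_s=y_i$ for $s\in\Delta_i$. On $[0,K\tau]$ we have $|\dot{\bar v}|\le C/\tau$. Hence
$|\sy_s-\bar v_s|\le C\ell/\tau$, and $\sy_{\t\tau}\to y(\t)$ uniformly.

Consider the block model with $h^0_s=H(u^0_s,y_0)$ on $\Delta_0$, where $u^0$ is the solution frozen
at $y_0$ and started from $u_0$. Let $\mQ^0$ be the measure under which $W^0=Y-\int h^0ds$ is a
Brownian motion independent of $(Z,L)$. The signal has the same law under $\mQ^0$ and $\mQ$. We work
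under $\mQ^0$, form $\Gamma$ with $W^0$, and put
$$
\Gamma^\e_\t=(M^\e_\t,N^\e_\t)=r\int_0^{\t\tau}\Gamma(\sy_s;ds),\qquad
\check\Gamma^\e=\Gamma^\e-\hat\Gamma^\e .
$$

\emph{Step 1: a conditional central limit theorem.} We show that for each step function $\lambda$,
\begin{equation}\label{cclt}
\mE^0\big[\varphi(F_*)e^{\ii\int\lambda\cdot d\check\Gamma^\e}\big|\cY\big]
-\varpi^\e(\varphi)\,e^{-\frac12\int_0^K\lambda^\top(\mJ-\mI)\lambda\,d\t}\to0\quad\text{in }L^1 .
\end{equation}
Let $\lambda_i=\lambda((i+1)\ell/\tau)$. By \eqref{mom} and \eqref{core},
$\int\lambda\cdot d\check\Gamma^\e$ differs from $r\sum\lambda_i\cdot(G^\circ_i-\hat G^\circ_i)$ by
$O(r\ell^{1/2}+\ell^{-1/4})$ in $L^2$. By Lemma \ref{loc}(c), the conditional expectation in
\eqref{cclt} is, up to $o(1)$,
$$
\varpi^\e(\varphi)\prod\mE^0\big[e^{\ii r\lambda_i\cdot(G^\circ_i-\hat G^\circ_i)}\big|Y^i\big].
$$
Let $s_i^2=\operatorname{Var}(\lambda_i\cdot G^\circ_i|Y^i)$. The $i$th factor differs from
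$e^{-r^2s_i^2/2}$ by at most $Cr^3\mE^0[|G^\circ_i|^3|Y^i]$. These errors have total mean
$O(r\ell^{1/2})$. By Lemma \ref{fisher} the mean of $r^2\sum s_i^2$ tends to
$\int\lambda^\top(\mJ-\mI)\lambda\,d\t$. By Lemma \ref{loc}(a) its variance is $O(r^4\sn\ell^2)=o(1)$.
This proves \eqref{cclt}.

Lemma \ref{loc}(a) and Lyapunov's theorem give $\Gamma^\e\Rightarrow(M,N)$ at finitely many times.
By \eqref{mom} with $p=4$, the convergence holds in $C[0,K]$. Multiply \eqref{cclt}, with $\varphi=1$,
by $e^{\ii\int\lambda'\cdot d\hat\Gamma^\e}$ and take expectations. The choice $\lambda'=\lambda$
identifies the limit of $\hat\Gamma^\e$. A general $\lambda'$ then gives
$(\hat\Gamma^\e,\check\Gamma^\e)\Rightarrow(\hat\Gamma,\check\Gamma)$ at finitely many times. Note also
that $S^\e$ is independent of $(Z,Y)$ under $\mQ^0$.

\emph{Step 2: linearization along the manifold.} The slow equation gives
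\begin{equation}\label{xi}
\xi_\t=\xi_0+S^\e_\t+\e\tau N^\e_\t
+\e\tau r\int_0^{\t\tau}\big[b(u_s,v_s)-b(F_s(\sy_s),\sy_s)\big]ds+O(r\ell).
\end{equation}
For fixed $s$, apply \eqref{contr} with the constant path $v'\equiv v_s$. This yields
\begin{equation}\label{track}
|u_s-F_s(v_s)|\le e^{-\gamma s}O_P(1)+\frac C\tau
+Cr\int_0^se^{-\gamma q}|\xi_{s/\tau}-\xi_{(s-q)/\tau}|\,dq,
\end{equation}
where $O_P(1)$ stands for $|u_0|+\sup_y|F_0(y)|$. So the integrand in \eqref{xi} is at most
$C(r\sup_{\t\le s/\tau}|\xi_\t|+\ell/\tau+e^{-\gamma s}O_P(1))$. Gronwall's inequality gives
$\sup|\xi|=O_P(1)$. The integral term in \eqref{xi} is then tight in $C[0,K]$, and $\xi$ is tight in
$D[0,K]$.

Compact subsets of $D[0,K]$ are compact in $L^2[0,K]$, so translation is uniformly $L^2$-continuous
on them. Squaring \eqref{track} and using $r^2\tau=1$, we get
$\int_\ell^{K\tau}|u_s-F_s(v_s)|^2ds\to0$ in probability. Now let $\Psi$ be $H$ or $b$, and put
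$\Psi_s(y)=\Psi(F_s(y),y)$. Taylor's formula gives
\begin{equation}\label{lin}
\int_\ell^{K\tau}\big|\Psi(u_s,v_s)-\Psi_s(\sy_s)-r\,\partial_y\Psi_s(\sy_s)\xi_{s/\tau}\big|^2ds\to0
\quad\text{in probability},
\end{equation}
since the additional error is $O(r^2\sup|\xi|^2+\ell/\tau)$ pointwise and $\ell^2/\tau\to0$.

Insert \eqref{lin} with $\Psi=b$ into \eqref{xi} and use the Cauchy--Schwarz inequality. The block
$\Delta_0$ contributes $o_P(1)$. By tightness we may approximate $\xi$ in $L^2$ by step functions on a
fixed grid. Then \eqref{mom} lets us replace $\partial_y\Psi_s$ by its mean. Uniformly in $\t$,
$$
\xi_\t=x+S^\e_\t+\kappa N^\e_\t+\kappa\int_0^\t\nabla\bar b\,\xi\,d\t'+o_P(1).
$$
Thus $\xi\Rightarrow X$ jointly with the variables of Step 1. By \eqref{track} we also have
$u_{K\tau}-F_*\to0$ in probability.

\emph{Step 3: the likelihood.} Put $\delta_s=H(u_s,v_s)-h^0_s$, so that
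$$
\Lambda^\e:=\frac{d\mQ}{d\mQ^0}
=\exp\Big(\int_0^{K\tau}\delta\cdot dW^0-\frac12\int_0^{K\tau}|\delta|^2ds\Big).
$$
On $\Delta_0$, \eqref{contr} gives $\sup|\delta|=O_P(r)$. Together with \eqref{lin} this shows that
$\int_0^{K\tau}|\delta_s-rg_s(\sy_s)\xi_{s/\tau}|^2ds\to0$ in probability. Averaging $g^\top g$ as in
Step 2, we find
$$
\log\Lambda^\e=\int_0^K\xi\cdot dM^\e-\frac12\int_0^K\xi^\top J\xi\,d\t+o_P(1).
$$
Given $(Z,L)$, the difference between $\int\xi\cdot dM^\e$ and its Riemann sum of mesh $1/j$ is a
centred Gaussian variable with variance at most $C\int|\xi_\t-\xi_{\lfloor j\t\rfloor/j}|^2d\t$. This
tends to $0$ as $j\to\infty$, uniformly on compact subsets of $D[0,K]$. So $\Lambda^\e\Rightarrow\Lambda$
jointly with the previous variables. All the means equal one, so $(\Lambda^\e)$ is uniformly integrable.

\emph{Step 4: conditioning.} Fix $\phi\in\BL$ and $\eta>0$. Choose a trigonometric polynomial $f$ in
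finitely many values of $(\hat\Gamma,\check\Gamma,S)$ with $\mathbf E^0|\phi(X_K)\Lambda-f|<\eta$. Let
$\bar f(\hat\Gamma)$ be its average over $(\check\Gamma,S)$. By uniform integrability,
$$
\mE^0|\phi(\xi_K)\Lambda^\e-f(\hat\Gamma^\e,\check\Gamma^\e,S^\e)|<\eta
$$
for small $\e$. With \eqref{cclt} this gives
\begin{gather*}
\limsup_{\e\to0}\mE^0\big|\mE^0[\varphi(u_{K\tau})\phi(\xi_K)\Lambda^\e|\cY]
-\varpi^\e(\varphi)\bar f(\hat\Gamma^\e)\big|\le\eta,\\
\mathbf E^0\big|\mathbf E^0[\phi(X_K)\Lambda|\hat\Gamma]-\bar f(\hat\Gamma)\big|\le\eta .
\end{gather*}
Comparing the first bound with its case $\varphi=1$ and using Bayes' formula, we obtain \eqref{prod}.
The two bounds also show that $\mE^0[\phi(\xi_K)\Lambda^\e|\cY]\Rightarrow
\mathbf E^0[\phi(X_K)\Lambda|\hat\Gamma]$, jointly for finitely many $\phi$ and jointly with
$(\xi_K,\hat\Gamma^\e,\Lambda^\e)$. Divide by the term with $\phi=1$, whose limit is positive, and change
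measure with the uniformly integrable densities $\Lambda^\e$. This gives the asserted convergence for
finitely many $\pi^\e(\phi)$. The random measures $\pi^\e$ are tight because $\xi_K$ is tight under $\mQ$,
and the theorem follows.
\end{proof}

\section{An effective filtering on the critical manifold}\label{fil}

Theorem \ref{window} requires the state at the start of the window to be known. We now remove this
requirement, under two further hypotheses:
\begin{itemize}
\item[($\mathbf H_4$)] $y\mapsto P_y$ is injective, and $I(y)$ is invertible for every $y$.
\item[($\mathbf H_5$)] $(r,c_\e,S)$ is a scaling of $L$.
\end{itemize}

\subsection{A L\'evy process in white noise}
For a positive definite matrix $I$ consider
\begin{equation}\label{lim}
X_\t=X_0+S_\t,\qquad d\sm_\t=IX_\t\,d\t+I^{1/2}d\mathsf B_\t,
\end{equation}
with $X_0$, $S$ and the standard Brownian motion $\mathsf B$ independent. Let $\pi^\mu_K$ be the filter
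for the prior $X_0\sim\mu$, and write $\pi^x_K$ when $\mu=\delta_x$. Thus $\pi^{X_0}_K$ is the filter
that also knows $X_0$. Let $\fp_K$ be the translate of $\pi^x_K$ by $-X_K$. Its law does not depend on $x$.

This is the limit model of Theorem \ref{window} for $\kappa=0$, with $\sm=\hat M$ and $I=I(y)$. Indeed,
by Girsanov's theorem, $S$ keeps its law under $\mathbf P$, and $\hat\Gamma$ acquires the drift
$(IX,\Theta X)$. The process $\hat N-\Theta I^{-1}\hat M$ is independent of $(S,\hat M)$. Therefore
$\pi=\pi^x_K$.

\begin{lemma}\label{forget}
For any L\'evy process $S$ and any compact set $\mathcal C$ of positive definite matrices,
$$
\delta_K:=\sup_{I\in\mathcal C}\sup_\mu\mE^\mu d(\pi^{X_0}_K,\pi^\mu_K)\to0\qquad(K\to\infty).
$$
Consequently $\fp_K$ converges in law to a random probability measure $\fp=\fp(S,I)$. For
$I\in\mathcal C$ and every $1$-Lipschitz $f$, $|\mE f(\fp_K)-\mE f(\fp)|\le\delta_K$.
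\end{lemma}

\begin{proof}
For $a\ge1$ put $\hat x_a=I^{-1}(\sm_a-\sm_{a-1})$. The law of $X_a-\hat x_a$ depends neither on $a$ nor
on the prior, and $\omega(R):=\sup_I\mP(|X_a-\hat x_a|>R)\to0$ as $R\to\infty$.

First take the prior $\cN$, and let $e_k=\mE^{\cN}d(\pi^{X_0}_k,\pi^{\cN}_k)$. The mutual information
between $X_0$ and $(\sm_\t)_{\t\le K}$ can only grow if $S$ is revealed. It is therefore at most
$\frac12\log\det(\mathrm{Id}+KI)$. Moreover, $\hat x_{k+1}-X_k$ is independent of everything up to time
$k$. Call its law $\nu$. By the chain rule and Pinsker's inequality, for large $K$ there is an integer
$1\le k\le K-1$ with
$$
\mE^{\cN}\|(\pi^{X_0}_k-\pi^{\cN}_k)*\nu\|_{\TV}\le C(K^{-1}\log K)^{1/2}.
$$
The law $\nu$ is the convolution of $N(0,I^{-1})$ with a fixed infinitely divisible law. So its Fourier
transform is bounded away from zero on each ball, uniformly in $I$.

Given $\phi\in\BL$, cut it off between the spheres of radii $R$ and $R+1$ about $\hat x_k$. Then convolve
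it with a kernel whose Fourier transform is supported in $\{|\lambda|\le R\}$ and whose first absolute
moment is $O(1/R)$. Both filters give mean mass at most $\omega(R)$ to the exterior of the smaller ball.
Fourier inversion now gives
$$
e_k\le C\big(\omega(R)+R^{-1}\big)+C_R(K^{-1}\log K)^{1/2}.
$$
Hence $\bar e_K:=\sup_I\min_{1\le k\le K-1}e_k\to0$.

Next take any prior $\mu$ and any $K'\ge K$. Let $k$ attain the minimum, and put $a=K'-k\ge1$. Let $\zeta$
be uniform on the unit ball and independent of everything else. Using the data on $[a,K']$, let $\pi'$ be
the filter started from $\delta_{X_a}$, and $\pi''$ the one started from $N(\hat x_a+\zeta,\mathrm{Id})$.
On $\{|X_a-\hat x_a|\le R\}$ the law of $X_a-\hat x_a-\zeta$ is dominated by $C_R\cN$. Translation
invariance gives $\mE\,d(\pi',\pi'')\le C_R\bar e_K+2\omega(R)$.

Both $\pi^\mu_{K'}$ and $\pi^{X_0}_{K'}$ are conditional expectations of $\pi'$, given $\sigma$-fields for
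which $\pi''$ is measurable. By \eqref{proj}, $\delta_{K'}\le2C_R\bar e_K+4\omega(R)$. This proves
$\delta_K\to0$.

Finally, let $K'>K$ and condition on the data up to time $K'-K$. Then $\pi^x_{K'}$ is within $\delta_K$,
in mean, of the filter that knows $X_{K'-K}$. The centred version of that filter has the law of $\fp_K$.
So the laws of the $\fp_K$ are Cauchy for the Wasserstein distance over the complete metric $d$, with the
stated bound.
\end{proof}

The mean measure $\mE\fp$ is the limiting law of the difference between a sample from the filter and the
true state. We write $\mathcal R(\mu)=\inf_a\int(1\wedge|z-a|)\,\mu(dz)$.

\begin{proposition}\label{prop}
{\rm(i)} If $S$ is not deterministic, then $\mE\mathcal R(\fp)>0$.

{\rm(ii)} If $S$ is a Brownian motion with covariance $Q$, then $\fp=N(e,P)$ with $e\sim N(0,P)$, where
$P\ge0$ solves $PIP=Q$.

{\rm(iii)} If $S$ is $\beta$-stable with $0<\beta<2$ and nonzero L\'evy measure, then for large $x$
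$$
c\,x^{-2-\beta}\log x\le\mE\fp(|z|>x)\le C\,x^{-2-\beta}\log x .
$$
\end{proposition}

\begin{proof}
(i) Revealing $X_{K-1}$ lowers the Bayes risk, so $\mE\mathcal R(\fp_K)\ge\mE\mathcal R(\fp_1)$ for $K\ge1$.
The latter is positive, because $\pi^0_1$ is equivalent to the law of $S_1$. Also $\mathcal R$ is
$1$-Lipschitz for $d$.

(ii) The Kalman--Bucy covariance solves $\dot P=Q-PIP$ with $P_0=0$. Its solution is given by
$I^{1/2}P_KI^{1/2}=G\tanh(KG)$, where $G=(I^{1/2}QI^{1/2})^{1/2}$. Let $K\to\infty$.

(iii) It suffices to prove the bounds for $\fp_K$, uniformly in $K\ge1$. Let $X'$ be sampled from the filter.
For any estimator $\hat x$,
$$
\mE\fp_K(|z|>2x)=\mP(|X'-X_K|>2x)\le2\,\mP(|X_K-\hat x|>x).
$$
Take $\hat x=I^{-1}(\sm_K-\sm_{K-h})/h$ with $h\le1$. Separate the jumps larger than $x$ and apply Doob's
inequality to the rest, whose drift is $o(x)$. This bounds the last probability by
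$Chx^{-\beta}+Ce^{-cx^2h}$. The choice $h=C_0x^{-2}\log x$ with large $C_0$ gives the upper bound.

For the lower bound take $h=(16\|I\|x^2)^{-1}\log x$. Let $\tilde X$ be $X$ without its jumps of size in
$[3x,4x]$ during $[K-h,K]$. There is no such jump with probability at least $1/2$, and exactly one with
probability $q\asymp hx^{-\beta}$. Let $P^{(0)},P^{(1)}$ be the laws of $(\tilde X,\sm,X')$ given these two
events. The Cameron--Martin formula and Jensen's inequality give
$$
\int\Big(\frac{dP^{(1)}}{dP^{(0)}}\Big)^2dP^{(0)}\le e^{16\|I\|x^2h}=x .
$$
Put $E=\{|X'-\tilde X_K|>x\}$. If $\mP(|X'-X_K|>x)\le q/4$, then $P^{(0)}(E)\le q/2$ and $P^{(1)}(E)\ge3/4$.
By the Cauchy--Schwarz inequality $9/16\le qx/2$, which is false for large $x$.
\end{proof}

\subsection{The effective filtering}
We first need an estimator with the right order of error.

\begin{lemma}\label{pilot}
Assume {\rm($\mathbf H_1$)--($\mathbf H_5$)} and fix $\varrho>0$. There is a function $\check v$ of
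$(Y_s)_{s\le\tau}$ such that $\check v-v_\tau=O_P(r)$ as $\e\to0$, uniformly over deterministic initial states
with $|u_0|,|v_0|\le\varrho$.
\end{lemma}

\begin{proof}
For a bounded function $\chi$ of $(Y_s)_{s\le\ell_0}$, the map $\mathsf e(y)=\int\chi\,dP_y$ is $C^1$. Its
derivative is the covariance of $\chi$ with the score. By ($\mathbf H_4$) and Lemma \ref{fisher}, a truncated
score on a long interval makes this derivative invertible at any given point. Also, any two points are
separated by some $\chi$. By compactness, finitely many such functions form a vector $\chi$ for which
$$
|\mathsf e(y)-\mathsf e(y')|\ge c|y-y'|,\qquad|y|,|y'|\le\varrho .
$$
In this proof we use blocks of the fixed length $\ell_0$, and $n_0=\lfloor\tau/\ell_0\rfloor$ of them. Let
$\bar v^y$ solve \eqref{ref} from $y$, and put
$$
\bar\chi=\frac1{n_0}\sum_{i<n_0}\chi(Y^i),\qquad
\mathsf e^\e(y)=\frac1{n_0}\sum_{i<n_0}\mathsf e(\bar v^y_{i\ell_0}).
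$$
Since $\e\tau\to0$ and $\e\tau c_\e\to0$, we have $\mathsf e^\e\to\mathsf e$ in $C^1$ on the ball. So
$\mathsf e^\e$ satisfies the same lower bound with $c/2$. Let $\check y$ be a measurable minimizer of
$|\bar\chi-\mathsf e^\e(y)|$ on the ball, and put $\check v=\bar v^{\check y}_\tau$.

It suffices to consider convergent sequences of initial states. Step 2 in the proof of Theorem \ref{window},
with $\hat v=v_0$ and $K=1$, gives $v_\tau-\bar v^{v_0}_\tau=O_P(r)$ and
$$
\int_0^\tau|H(u_s,v_s)-h^1_s|^2ds=O_P(1),\qquad
h^1_s:=h_s\big(\bar v^{v_0}_{\ell_0\lfloor s/\ell_0\rfloor}\big).
$$
It remains to show that $\bar\chi-\mathsf e^\e(v_0)=O_P(r)$. By \eqref{pins},
$\Xi(f)=\mE\chi(\int_0^\cdot f+W)$ is Lipschitz on $L^2[0,\ell_0]$. Given the signal, the $\chi(Y^i)$ are
independent, with means $\Xi(H(u,v)_{i\ell_0+\cdot})$. Hence
$$
\bar\chi=\frac1{n_0}\sum_{i<n_0}\Xi(h^1_{i\ell_0+\cdot})+O_P(r).
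$$
This average has mean $\mathsf e^\e(v_0)$. By \eqref{mem} the covariances of its terms decay exponentially,
so its variance is $O(r^2)$.
\end{proof}

Fix $\varrho>0$ and integers $K,\sN\ge1$. For $t>0$ and small $\e$, put $T=t/\e$ and define the
\emph{effective filtering} $\tilde\Pi^\e_t$ as follows.
\begin{enumerate}
\item Compute $\check v$ from the increments of $Y$ on $[T-(K+1)\tau,T-K\tau]$. Put $\hat v=\check v+r\zeta$,
where $\zeta$ is an independent variable, uniform on the unit ball.
\item Shift $[T-K\tau,T]$ to $[0,K\tau]$ and compute $\bar v$, $\hat M^\e$ and $\varpi^\e$ from \eqref{ref} and
\eqref{stat}.
\item Start from $\mu_0=\cN$. To obtain $\mu_{j+1}$, multiply $\mu_j(dz)$ by
$$
\exp\Big(z\cdot(\hat M^\e_{(j+1)/\sN}-\hat M^\e_{j/\sN})-\frac{z^\top I(\hat v)z}{2\sN}\Big),
$$
normalize, and convolve with the law of $S_{1/\sN}$.
\item Let $\tilde\Pi^\e_t$ be the image of $\mu_{K\sN}$ under $z\mapsto\bar v_{K\tau}+rz$.
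\end{enumerate}
The recursion lives on $\mR^m$. The fast dynamics enters only through the frozen system.

\subsection{The relation between $\Pi^\e_t$ and $\tilde\Pi^\e_t$}
Write $[\mu]_a$ for the image of $\mu$ under $z\mapsto(z-a)/r$, and put $d_r(\mu,\nu)=d([\mu]_0,[\nu]_0)$.
Let $\mT=[t_0,t_1]$ with $0<t_0\le t_1<\infty$. If all eigenvalues of $B$ have negative real part and
$\mE|L_1|<\infty$, we also allow $\mT=[t_0,\infty)$.

\begin{theorem}\label{main}
Assume {\rm($\mathbf H_1$)--($\mathbf H_5$)}.

{\rm(i)} Let $f(y,\mu)$ be bounded and Lipschitz, and put $\bar f(y)=\mE f(y,\fp(S,I(y)))$. Then $\bar f$ is
continuous and
$$
\lim_{\e\to0}\sup_{t\in\mT}\big|\mE f\big(v^\e_t,[\Pi^{\e,v}_t]_{v^\e_t}\big)-\mE\bar f(v^\e_t)\big|=0 .
$$

{\rm(ii)} For every $\eta>0$ there are $\varrho,K,\sN$ such that
$$
\limsup_{\e\to0}\sup_{t\in\mT}\mE\,d_r(\Pi^{\e,v}_t,\tilde\Pi^\e_t)\le\eta ,
$$
and, for all $\varphi,\phi\in\BL$, with $\phi^\e(z)=\phi((z-\bar v_{K\tau})/r)$,
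$$
\limsup_{\e\to0}\sup_{t\in\mT}
\mE\big|\Pi^\e_t(\varphi\otimes\phi^\e)-\varpi^\e(\varphi)\,\tilde\Pi^\e_t(\phi^\e)\big|\le\eta .
$$
\end{theorem}

\begin{proof}
Fix $\eta>0$. All estimates below are uniform in $t\in\mT$. By variation of constants and the boundedness of
$U$ and $V$, the laws of $(u_s,v_s)$ with $\e s\le\sup\mT$ form a tight family. Choose $\varrho$ so that
$\mQ(|u_s|\vee|v_s|>\varrho)\le\eta$ for all of them.

Let $(u_*,v_*)$ be the state at time $T-K\tau$. By Lemma \ref{pilot} and the Markov property, there is an $R$,
independent of $K$, such that
$$
\mathcal A=\{|u_*|\le\varrho,\ |v_*|\le\varrho,\ |v_*-\check v|\le Rr\}
$$
has probability at least $1-3\eta$ for small $\e$. Let $C_R\ge1$ be such that the uniform law on any unit ball
centred in $\{|x|\le R\}$ is dominated by $C_R\cN$. Apply Lemma \ref{forget} with
$\mathcal C=\{I(y):|y|\le\varrho+1\}$, and choose $K$ with $C_R\delta_K\le\eta$.

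If the recursion in step (3) is fed with $\sm$ and $I$, it gives the exact filter for \eqref{lim} with the drift
$IX_\t$ replaced by $IX_{\lfloor\sN\t\rfloor/\sN}$. By \eqref{comp} and \eqref{pins}, we can therefore choose $\sN$
so that $C_R\mE^{\cN}d(\pi^{\cN}_K,\mu_{K\sN})\le\eta$ for all $I\in\mathcal C$. Put
$e(y,x)=\mE^xd(\pi^x_K,\mu_{K\sN})$, computed with $I=I(y)$. Then
\begin{equation}\label{eb}
C_R\int e(y,x)\,\cN(dx)\le2\eta,\qquad|y|\le\varrho+1 .
\end{equation}

Let $\Pi'$ be the conditional law of $(u_T,v_T)$ given $\zeta$, the whole history up to time $T-K\tau$, and the
observations up to time $T$. Let $\Pi'^{\,v}$ be its slow marginal. Given $\zeta$ and that history, we are in the
setting of Theorem \ref{window}, with data $(u_*,\hat v,x)$ and $x=(v_*-\hat v)/r$. On $\mathcal A$ these data stay
in a compact set.

The measure $\mu_{K\sN}$ depends continuously on $I(\hat v)$ and on finitely many values of $\hat M^\e$. So
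Theorem \ref{window} shows that the conditional mean of $d_r(\Pi'^{\,v},\tilde\Pi^\e_t)$ tends to $e(y,x)$ along
every sequence of data with $u_*$ bounded and $(\hat v,x)\to(y,x)$. Convergence along all such sequences implies
that $e$ is continuous and that the convergence is uniform on compact sets.

On $\mathcal A$ we have $|\hat v-v_*|\le(R+1)r$. Moreover $x=(v_*-\check v)/r-\zeta$, with $\zeta$ independent of
the history. Hence \eqref{eb} gives
$$
\limsup_{\e\to0}\mE\,d_r(\Pi'^{\,v},\tilde\Pi^\e_t)\le6\eta+2\eta .
$$
The filter $\Pi^\e_t$ is the conditional expectation of $\Pi'$ given $\zeta$ and the observations. By \eqref{proj},
\begin{equation}\label{sand}
\limsup_{\e\to0}\mE\,d_r(\Pi^{\e,v}_t,\tilde\Pi^\e_t)\le8\eta,\qquad
\limsup_{\e\to0}\mE\,d_r(\Pi^{\e,v}_t,\Pi'^{\,v})\le16\eta .
\end{equation}
In the same way, \eqref{prod} gives
$$
\limsup_{\e\to0}\mE\big|\Pi'(\varphi\otimes\phi^\e)-\varpi^\e(\varphi)\tilde\Pi^\e_t(\phi^\e)\big|\le14\eta ,
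$$
and conditioning replaces $\Pi'$ by $\Pi^\e_t$. Since $\eta$ is arbitrary, (ii) follows.

For (i), the second bound in \eqref{sand} lets us replace $\Pi^{\e,v}_t$ by $\Pi'^{\,v}$ at a cost $C\eta$. Put
$\bar f_K(y)=\mE f(y,\fp_K)$ with $I=I(y)$. By Theorem \ref{window} and the same compactness argument, $\bar f_K$ is
continuous. On $\mathcal A$, the conditional mean of $f(v_T,[\Pi'^{\,v}]_{v_T})$ is $\bar f_K(\hat v)+o(1)$, and
$v_T-\hat v\to0$ in probability. By Lemma \ref{forget}, $\bar f_K\to\bar f$ locally uniformly, so $\bar f$ is
continuous. For our $K$ we have $|\bar f_K-\bar f|\le C\eta$ on $\{|y|\le\varrho+1\}$. The upper limit in (i) is thus
at most $C\eta$, with $C$ depending only on $f$.
\end{proof}

\begin{corollary}\label{rate}
Assume {\rm($\mathbf H_1$)--($\mathbf H_5$)} and fix $t>0$. A sample from $\Pi^{\e,v}_t$ is within $O_P(r)$ of
$v^\e_t$. With the infimum taken over all functions $\tilde v$ of the observations up to time $t$,
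$$
\inf_{\tilde v}\mE\Big[1\wedge\frac{|\tilde v-v^\e_t|}r\Big]
-\int\mE\mathcal R\big(\fp(S,I(y))\big)\,\mQ(v^\e_t\in dy)\to0 .
$$
If $S$ is not deterministic, no estimator has error $o_P(r)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{pilot} on $[T-\tau,T]$ with large $\varrho$. The distance from $\check v$ to a sample has the same
law as its distance to $v^\e_t$, which gives the first claim. The infimum equals
$\mE\mathcal R([\Pi^{\e,v}_t]_{v^\e_t})$, so the second claim is Theorem \ref{main}(i) with $f=\mathcal R$. The
integrand is continuous, it is positive by Proposition \ref{prop}(i), and $v^\e_t$ is tight. This gives the last claim.
\end{proof}

\begin{remark}
For locally $\beta$-stable $L$, the optimal error thus has the exact order $\e^{1/(2+\beta)}$. By Proposition
\ref{prop}(iii), the limiting error law $\mE\fp(S,I)$ has a finite moment of order $p>0$ exactly when $p<2+\beta$.
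In particular it has a finite variance, although $S$ does not.
\end{remark}

\begin{example}\label{ex}
Hypothesis ($\mathbf H_4$) holds whenever $\mathsf e(y)=\int\chi\,dP_y$ is an injective immersion for some bounded
vector function $\chi$ of $(Y_s)_{s\le\ell_0}$. Indeed, the sum of $\chi$ over $j$ consecutive blocks has variance
$O(j)$ by \eqref{mem}, and its covariance with the score is $j\nabla\mathsf e$. The Cauchy--Schwarz inequality gives
$I\ge c\,\nabla\mathsf e^\top\nabla\mathsf e$.

For instance, take \eqref{sys} with $n=m=l=1$, $\sigma_1\ne0$, $U=0$ and $H(u,y)=a(y)\sin u$, where
$a(y)=(2+\tanh y)/4$. Then $F_s$ does not depend on $y$, and
$$
\int\cos Y_1\,dP_y=e^{-1/2}\,\mE\cos\Big(a(y)\int_0^1\sin F_s\,ds\Big)
$$
has a strictly negative derivative. So ($\mathbf H_4$) holds. By symmetry $\mE h_s(y)=0$ for all $y$. The averaged
filter therefore ignores the data, while under ($\mathbf H_5$) the true filter locates $v^\e_t$ within $O_P(r)$.
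\end{example}

\section{The reduction without slow noise}\label{noL}

Let $L=0$ and $r=\sqrt\e$, and let $(u_0,v_0)$ be deterministic. The uncertainty about the slow state now comes only
from the fluctuations of $V(u,v)$, and part of these fluctuations is visible in the data.

Let $y(\t)$ solve $y'=\bar b(y)$ with $y(0)=v_0$, and evaluate all coefficients along it. Put
$\mathsf A=\nabla\bar b-\Theta$. Since $\Sigma-\hat\Sigma\ge0$ and $I\ge0$, the Riccati equation
\begin{equation}\label{ric}
\dot P=\mathsf AP+P\mathsf A^\top+\Sigma-\hat\Sigma-PIP,\qquad P_0=0,
\end{equation}
has a global nonnegative solution. Fix $t>0$, form the statistics \eqref{stat} with $K=t$ and $\hat v=v_0$, and let
\begin{equation}\label{kb}
de^\e=(\mathsf A-PI)e^\e\,d\t+P\,d\hat M^\e+d\hat N^\e,\qquad e^\e_0=0 .
\end{equation}

\begin{theorem}\label{zero}
Assume {\rm($\mathbf H_1$)--($\mathbf H_3$)}, with $L=0$ and a deterministic initial state. Then, as $\e\to0$,
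$$
\mE\,d\big([\Pi^{\e,v}_t]_{y(t)},N(e^\e_t,P_t)\big)\to0,\qquad
\frac{v^\e_t-y(t)}{\sqrt\e}-e^\e_t\Rightarrow N(0,P_t).
$$
Moreover, $\mE|\Pi^\e_t(\varphi\otimes1)-\varpi^\e(\varphi)|\to0$ for every $\varphi\in\BL$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{window} with $\kappa=1$ and $x=0$. The last assertion is \eqref{prod} with $\phi=1$.

Let $e$ solve \eqref{kb} with $\hat\Gamma$ in place of $\hat\Gamma^\e$. The variable $e^\e_t$ is the integral of a
continuous deterministic kernel against $\hat\Gamma^\e$. Under $\mQ^0$, Lemma \ref{loc}(a) gives
$\|\int\lambda\cdot d\hat\Gamma^\e\|_2\le C\sup|\lambda|$. As the $\Lambda^\e$ are uniformly integrable, we may
approximate the kernel by step functions under $\mQ$ as well. So $(\pi^\e,\xi_t,e^\e_t)\Rightarrow(\pi,X_t,e_t)$. It
remains to show that under $\mathbf P$ the error $E_t=X_t-e_t$ has law $N(0,P_t)$ and is independent of $\hat\Gamma$.

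By Girsanov's theorem, under $\mathbf P$,
$$
d\hat M=IX\,d\t+d\hat M',\qquad d\hat N=\Theta X\,d\t+d\hat N',\qquad d\check N=-\Theta X\,d\t+d\check N'.
$$
Here $\hat\Gamma'=(\hat M',\hat N')$ and $\check N'$ are independent Gaussian martingales with covariance rates $\mI$
and $\Sigma-\hat\Sigma$. From \eqref{X} and \eqref{kb},
$$
dE=(\mathsf A-PI)E\,d\t+d\check N'-P\,d\hat M' .
$$
By \eqref{ric}, $P$ solves the linear equation for the covariance of $E$. Thus $E_\t\sim N(0,P_\t)$.

Define the innovation $\mathsf w$ by
$$
d\mathsf w=d\hat\Gamma-(Ie,\Theta e)\,d\t=(IE,\Theta E)\,d\t+d\hat\Gamma' .
$$
The matrix $c_\t=\mathbf E[E_\t\mathsf w_\t^\top]$ satisfies
$\dot c=(\mathsf A-PI)c+P(I,\Theta^\top)-P(I,\Theta^\top)$, so it vanishes. The linear equation for $E$ then gives
$\mathbf E[E_t\mathsf w_\t^\top]=0$ for all $\t\le t$. All these variables are jointly Gaussian, so $E_t$ is independent
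of $(\mathsf w_\t)_{\t\le t}$. Finally, $de=\nabla\bar b\,e\,d\t+(P,\mathrm{Id})\,d\mathsf w$, so $\mathsf w$ determines
$e$ and hence $\hat\Gamma$.
\end{proof}

\begin{remark}
Theorem \ref{zero} needs no identifiability. It gives a filtering result for the system of \cite[Section 5]{Q} under the
observation \eqref{obs}. The frozen filter is the correct fast marginal, provided that the frozen value is moved along
the averaged flow. If $H=0$, then $\mI=0$ and \eqref{ric} is the usual covariance equation for deviations from averaging.
\end{remark}

\section{Conclusions}\label{con}

For a contracting fast equation with bounded smooth nonlinearities, observed on its own time scale, the filter can be
built from the system for $\e=0$. Under identifiability and a small-time scaling of the slow noise, the slow filter is
locally that of a L\'evy process in white noise, with the Fisher information of the frozen system as signal-to-noise
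matrix. Without slow noise and with a known initial state, it is a Kalman--Bucy filter with covariance \eqref{ric}.

The convergence is in the bounded Lipschitz distance after rescaling, and we have given no rate for it. Nonzero compound
Poisson slow noise has no scaling with a random limit $S$, so its exact error scale is not determined here.
Multiplicative noises and fast equations without contraction are also left open.

\end{document}
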